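# Size and Precision in Knowledge Representation: Optimal Encodings of Fuzzy Automata in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Omlin, Giles and Thornber gave sufficient conditions for a second-order recurrent network to represent an unambiguous fuzzy finite-state automaton (FFA) stably. Their neurons record the membership of the most recent transition, and their conditions require every nonzero transition membership to exceed 1/2. We show that every FFA with $n$ states has a stable encoding with $n$ monotone neurons which tracks the full max-min membership of each state. With ordinary logistic neurons, $3n+5$ suffice. Neither count depends on the alphabet or on the number $d$ of membership values, whereas the standard decomposition into cuts uses $nd$ neurons.

We also determine the cost of noise. Suppose that each membership is carried by one neuron and that all outputs may be perturbed by $(10n)^{-pd}$, where $p\ge1$. For large $n$ and $d\le 2^{n^{1/7}}$, the worst-case number of neurons is $\Theta(n+nd/\log_2(1+p))$. The leading constant is 1 when $n$, $p$ and $d/\log p$ tend to infinity. The lower bound allows arbitrary weights, auxiliary neurons and monotone discriminant functions.

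## 1 Introduction

### 1.1 Motivation

A fuzzy automaton occupies each of its states to some degree. Under the usual max-min rule, a path is as strong as its weakest transition, and a state is as strong as the best path that reaches it. A direct neural representation should hold this degree in one neuron, update it once per input symbol, and remain correct on strings of any length.

The difficulty is that a neuron forms a sum of products, while the automaton forms a maximum of minima. One can bridge this difference with more neurons or with more precise signals. This paper determines how one resource trades against the other.

### 1.2 Background

Stable encodings of deterministic automata in sigmoidal networks were developed by Omlin and Giles [9] and by Carrasco et al. [3]. Carrasco, Oncina and Forcada [4] encoded nondeterministic automata with a linear number of neurons. Omlin, Thornber and Giles [10] treated FFAs by determinization, which can produce exponentially many states.

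The work closest to ours is that of Omlin, Giles and Thornber [6]. Their main result, Theorem 6.1, uses $n$ neurons with an enriched discriminant function for an FFA with $n$ states. It has three limitations.

- The FFA must be *unambiguous*: transitions entering a state on the same symbol must have equal memberships. Other FFAs are first enlarged.
- Condition (2) of the theorem asks a fixed point smaller than 1 to exceed $1/(2\theta_{\min})$, where $\theta_{\min}$ is the least transition membership. It can therefore hold only if $\theta_{\min}>1/2$.
- An active neuron represents the membership of the last transition. Weaker transitions earlier on the path are forgotten.

Max-min memberships can be obtained by running one nondeterministic automaton for each membership value, using the classical decomposition into cuts (see [5]). Together with [4], this gives $\Theta(nd)$ neurons. We know of no smaller earlier bound that holds for arbitrary alphabets. The equivalence of weighted automata and linear second-order networks [11] concerns ordinary sums and products, and does not cover the max-min rule.

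We use several ideas from other areas. Exponentiation reduces min-max products to approximate min-plus products [2], and min-plus products to ordinary ones [13]. Our code for memberships combines these two steps. The lower bound uses a standard rank inequality for perturbed identity matrices [1], and a symmetrization argument modeled on Razborov's treatment of set disjointness [12]. Approximate rank has also been used to bound the dimension of embeddings of maximum inner products [7].

### 1.3 Overview of Paper

Section 2 defines FFAs. Section 3 defines stability and gives the encoding with $n$ neurons. Sections 4 and 5 divide an FFA into slices and assemble a larger network that tolerates more noise. Section 6 proves the matching lower bound and ends with the main result, Theorem 6.1. Section 7 gives the encoding with $3n+5$ logistic neurons. Section 8 discusses the scope of the results.

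## 2 Fuzzy Finite-State Automata

Maxima and minima create no new values and depend only on order. We therefore replace the nonzero memberships of an FFA by their ranks among $1,\dots,d$, and call $0,\dots,d$ the *levels*. For vectors of levels, write

$$\theta\circ x=\max_j\min(\theta_j,x_j).$$

**Definition 2.1** *An FFA $M$ with $d$ levels has states $q_1,\dots,q_n$, symbols $a_1,\dots,a_m$, an initial vector in $\{0,\dots,d\}^n$, and a level $\theta_{ijk}\in\{0,\dots,d\}$ for the transition from $q_j$ to $q_i$ on $a_k$. Reading $a_k$ changes the current vector $x$ to the vector $x'$ given by*

$$x_i'=\max_j\min(\theta_{ijk},x_j).$$

Level 0 means that a transition is absent or a state is unoccupied. Throughout, $r$ is an integer with $1\le r\le n$ such that at most $r$ transitions enter any state on any one symbol. We do not assume that $M$ is unambiguous.

## 3 Representation of Fuzzy States

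### 3.1 Preliminaries

A second-order network with $N$ neurons starts from a vector in $[0,1]^N$ and makes one update per symbol:

$$S_i'=g_i\Big(b_i+\sum_{j,k}W_{ijk}S_jI_k\Big).\tag{1}$$

Here $I_k$ is 1 for the current symbol and 0 otherwise. Each discriminant $g_i:\mathbb R\to[0,1]$ is nondecreasing, and its argument is called the *net input*. In an *$\varepsilon$-run*, every output may be changed by at most $\varepsilon$, initially and after each update.

**Definition 3.1** *A network is an $\varepsilon$-stable encoding of $M$ if it has distinct state neurons $S_1,\dots,S_n$ and there are fixed thresholds $\tau_{i,t}$ such that, at all times in every $\varepsilon$-run on every string,*

$$S_i>\tau_{i,t}\iff x_i\ge t\qquad(1\le i\le n,\ 1\le t\le d).$$

The other $N-n$ neurons are auxiliary, and nothing is required of their outputs.

**Remark.** For the last-transition representation of [6], the restriction on $\theta_{\min}$ can be removed by a routine saturation argument of the kind used in [3]. Keep the discriminant $\theta/(1+e^{H(1/2-y/\theta)})$ of [6], where $\theta\in[\theta_{\min},1]$ is the neuron's current output range. Let $y$ be the sum of the outputs of its predecessors, divided by $\theta_{\min}$. Put $\delta=\theta_{\min}^2/(4r)$ and take $H\ge4\ln(1/\delta)$. If occupied neurons have output at least $3\theta_{\min}/4$ and the others at most $\delta$, then $y/\theta\ge3/4$ at states that are reached and $y/\theta\le1/4$ elsewhere. Each new output is thus within $\delta\theta$ of its ideal value, and the hypothesis is restored. The rest of the paper concerns max-min memberships.

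### 3.2 Recurrent State Neurons with Several Plateaus

For an integer $D\ge1$, define

$$\lambda=\frac1{10r},\qquad \beta=\lambda^{2^D-1},\qquad z_0=0,\qquad z_t=\lambda^{2^{D-t}-1}\quad(1\le t\le D).$$

Then $z_D=1$, and

$$z_{t-1}\le\lambda z_t^2,\qquad \beta\le\lambda z_t^2\qquad(1\le t\le D).\tag{2}$$

**Lemma 3.1** *Let $\theta,x\in\{0,\dots,D\}^n$, where $\theta$ has at most $r$ nonzero entries, and put $y=\sum_jz_{\theta_j}z_{x_j}$. Then $0\le y\le r$, and $y=0$ if $\theta\circ x=0$. For $1\le t\le D$,*

$$\theta\circ x\ge t\ \Rightarrow\ y\ge z_t^2,\qquad\quad \theta\circ x<t\ \Rightarrow\ y\le z_t^2/10.$$

**Proof:** There are at most $r$ nonzero terms, and all factors lie in $[0,1]$. If $\theta\circ x\ge t$, some term has both factors at least $z_t$. Otherwise every term has a factor at most $z_{t-1}$, and (2) applies. If $\theta\circ x=0$, every term has a zero factor. □

Fix a smooth nondecreasing function $h$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[3/4,\infty)$. Given positive *scales* $s_t$ and *values* $0=v_0<v_1<\dots\le1$, the *staircase discriminant* is

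$$g(y)=\sum_{t\ge1}(v_t-v_{t-1})\,h(y/s_t).\tag{3}$$

It equals $v_\ell$ whenever $y\ge3s_t/4$ for all $t\le\ell$ and $y\le s_t/2$ for all $t>\ell$.

### 3.3 Programming Fuzzy State Transitions

Given an FFA with $D$ levels, use $n$ neurons with zero biases and weights

$$W_{ijk}=z_{\theta_{ijk}}.$$

Give every neuron the discriminant (3) with $s_t=z_t^2$ and $v_t=z_t$, and start from $S_i=z_{x_i}$.

**Lemma 3.2** *For $\varepsilon\le\beta$, at all times in every $\varepsilon$-run, the output of neuron $i$ before perturbation is exactly $z_{x_i}$. The network is an $\varepsilon$-stable encoding.*

**Proof:** Assume the first claim at some time. The next net input differs from the sum in Lemma 3.1 by at most $r\beta$, which is at most $z_t^2/10$ for every $t\ge1$. It is therefore at least $9z_t^2/10$ when $x_i'\ge t$, and at most $z_t^2/5$ when $x_i'<t$. Hence the new output is $z_{x_i'}$. Consecutive values $z_t$ differ by more than $2\beta$, so their midpoints serve as thresholds. □

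## 4 Automata Transformation

The tolerance $\beta$ is doubly exponentially small in the number of levels. To enlarge it, we divide the levels into $G=\lceil d/D\rceil$ groups. For $1\le g\le G$, put

$$\pi_g(\ell)=\min\big(D,\max(0,\ell-(g-1)D)\big).$$

**Definition 4.1** *The slice $M_g$ is the FFA with $D$ levels obtained by applying $\pi_g$ to all initial levels and transition levels of $M$.*

**Lemma 4.1** *If a string takes $M$ to the vector $x$, it takes $M_g$ to $(\pi_g(x_i))_i$. The indegree bound $r$ remains valid for $M_g$.*

**Proof:** A nondecreasing map commutes with maxima and minima, so the first claim follows by induction on the string. The second follows from $\pi_g(0)=0$. □

## 5 Network Architecture

Encode each slice as in Section 3.3, using $nG$ auxiliary neurons in all. Let $y_i^{(g)}$ be the net input of neuron $i$ in slice $g$. Add $n$ state neurons with net inputs

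$$Y_i=\sum_{g=1}^G\beta^{G-g}y_i^{(g)}.$$

These have the form required by (1), so the state neurons introduce no delay. They use the discriminant (3) with scales

$$s_\ell=\beta^{G-g}z_t^2\qquad\text{for }\ell=(g-1)D+t\le d,\quad1\le t\le D,$$

and any values $0=v_0<\dots<v_d\le1$. Their initial outputs are $v_{x_i}$.

**Lemma 5.1** *For $\varepsilon\le\beta^G$, this network of $n(G+1)$ neurons satisfies $|S_i-v_{x_i}|\le\varepsilon$ throughout every $\varepsilon$-run. With $v_\ell=\ell/d$, it is an $\varepsilon$-stable encoding.*

**Proof:** The slices behave as in Lemma 3.2. Fix $\ell=(g-1)D+t$. By (2), $2r\beta^{G-g+1}\le s_\ell/5$. Perturbations change $Y_i$ by at most $2r\varepsilon\le s_\ell/5$. We estimate the unperturbed contributions by Lemmas 3.1 and 4.1.

If $x_i'\ge\ell$, slice $g$ contributes at least $s_\ell$, so $Y_i\ge4s_\ell/5$.

If $x_i'<\ell$, higher slices contribute 0 and slice $g$ contributes at most $s_\ell/10$. Lower slices together contribute at most $2r\beta^{G-g+1}\le s_\ell/5$. Thus $Y_i\le s_\ell/2$.

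The output before perturbation is therefore $v_{x_i'}$. The last claim follows from $2\varepsilon\le2\cdot10^{-d}<1/d$. □

In particular, the $v_\ell$ may be the original real memberships. Each state neuron then outputs the actual max-min membership of its state to within $\varepsilon$.

## 6 Network Stability Analysis

### 6.1 Preliminaries

We now derive conditions that every stable encoding must satisfy. Let $U(n,d)$ be the FFA with one symbol for each matrix in $\{0,\dots,d\}^{n\times n}$ and with initial vector $(d,0,\dots,0)$. Every vector $x$ is reachable in one step.

Until Section 6.4, assume $d\ge4$ and $\varepsilon>0$, and fix an $\varepsilon$-stable encoding of $U(n,d)$ with $N$ neurons. Put

$$R=N+1,\qquad\kappa=\lceil\ln(2nR)\rceil.$$

Let $P_t$ be the set of net inputs that $S_1$ receives, over all $\varepsilon$-runs, in updates that end with $x_1=t$. The final perturbation may be zero and $g_1$ is nondecreasing. Hence every element of $P_t$ is smaller than every element of $P_{t'}$ for $t<t'$. With $c_t=\inf P_t$ for $1\le t\le d$, we obtain

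$$P_0\subseteq(-\infty,c_1],\qquad P_t\subseteq[c_t,c_{t+1}]\quad(1\le t<d).$$

Write $\omega_t=c_{t+1}-c_t$ for the width of the range of level $t$.

For each vector $x$, choose a symbol that reaches it from the initial vector, and let $u(x)\in[0,1]^N$ be the resulting unperturbed network state. For each vector $\theta$, choose a symbol whose matrix has first row $\theta$. Under that symbol, the net input of $S_1$ is an affine function $f_\theta$ of the network state. The matrix $F(\theta,x)=f_\theta(u(x))$ satisfies

$$F(\theta,x)\in P_{\theta\circ x},\qquad\operatorname{rank}(F-c)\le R,\tag{4}$$

where $F-c$ means that an arbitrary constant $c$ is subtracted from every entry.

**Lemma 6.1** *A real $T\times T$ matrix with unit diagonal, in which each row has sum of squares at most $s$, has rank at least $T/s$.*

**Proof:** The trace is at most the sum of the singular values. By the Cauchy-Schwarz inequality, $T^2\le\operatorname{rank}\cdot\,Ts$. □

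### 6.2 Growth of the Signal Ranges

Noise prevents any range from being very narrow.

**Lemma 6.2** *For $1\le t<d$, we have $\omega_t>0$ and $\omega_t\ge2\varepsilon(c_d-c_1)$.*

**Proof:** Take $\theta=(d,0,\dots,0)$, and let $W$ be the sum of the absolute values of the linear coefficients of $f_\theta$. On $[0,1]^N$ this function takes values in both $P_0$ and $P_d$. Hence $W>0$ and $W\ge c_d-c_1$. Perturbing a vector $u(x)$ with $x_1=t$ shows that $P_t$ contains an interval of length $2\varepsilon W$. □

On the other hand, low rank forces the ranges to grow geometrically.

**Lemma 6.3** *If $32\kappa^3\le n$, then*

$$c_t-c_2\le\frac{67\kappa^3}{n}\,\omega_t\qquad(2\le t<d).$$

**Proof:** Write $\mathbf 1_X$ for the indicator vector of $X\subseteq\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector.

*Step 1: a rough bound.* Consider the matrix with entries $c_t-F(t\mathbf 1_X,\,t\mathbf 1_{Y^c})$, where $|X|=|Y|=\lfloor n/2\rfloor$. Its order is $T\ge2^{n-1}/n\ge e^\kappa/n\ge2R$. By (4), its diagonal entries are at least $c_t-c_1>0$, and its other entries have absolute value at most $\omega_t$. Divide each row by its diagonal entry. Lemma 6.1 gives

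$$\frac1R\le\frac1T+\Big(\frac{\omega_t}{c_t-c_1}\Big)^2,\qquad\text{so}\qquad c_t-c_1\le\sqrt{2R}\,\omega_t.$$

*Step 2: symmetrization.* Put $\Delta=(c_t-c_2)/\omega_t$. For arbitrary subsets $X,Y$, define

$$A(X,Y)=\frac{F\big(\mathbf 1+(t-1)\mathbf 1_X,\ \mathbf 1+(t-1)\mathbf 1_Y\big)-c_t}{\omega_t}.$$

This matrix has rank at most $R$. Its entries lie in $[0,1]$ when $X$ meets $Y$, and in $[-\sqrt{2R},-\Delta]$ otherwise.

For $q\in[0,1/8]$, choose $X,Y$ at random, independently across elements. Each element belongs to $X$ with probability $1/4$, to $Y$ with probability $1/4$, and to both with probability $q$. Let $\Phi(q)$ be the expectation of $A(X,Y)$.

The functions

$$\chi_J(X)=\prod_{j\in J}\frac{\mathbf 1_X(j)-1/4}{\sqrt{3/16}},\qquad J\subseteq\{1,\dots,n\},$$

form an orthonormal basis for the distribution of $X$. Expand $A(X,Y)=\sum_{J,J'}\hat A(J,J')\chi_J(X)\chi_{J'}(Y)$. The matrix $\hat A$ has rank at most $R$. By Parseval's identity, its Frobenius norm is at most $\sqrt{2R}$. The sum of its singular values, and hence also $\sum_J|\hat A(J,J)|$, is therefore at most $2R$. Independence across elements gives

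$$\Phi(q)=\sum_J\hat A(J,J)\,\rho^{|J|},\qquad\rho=\frac{16q-1}{3}\in\Big[-\frac13,\frac13\Big].$$

Let $\Psi(q)$ be the sum of the terms with $|J|\le\kappa$. It is a polynomial of degree at most $\kappa$, and on $[0,1/8]$,

$$|\Phi-\Psi|\le2R\,3^{-\kappa}\le1/n.$$

*Step 3: extrapolation.* For $q\ge\kappa/n$, the sets are disjoint with probability $(1-q)^n\le1/(2nR)$. Thus $-1/n\le\Phi\le1$, and so $-2/n\le\Psi\le2$, on $[\kappa/n,1/8]$.

Markov's inequality [8] states that a polynomial of degree at most $\kappa$, bounded in absolute value by $\Lambda$ on an interval of length $a$, has derivative bounded by $2\kappa^2\Lambda/a$ there. Take $\Lambda=\max_{[0,1/8]}|\Psi|$. Then $\Lambda\le2+16\kappa^3\Lambda/n\le2+\Lambda/2$, so $\Lambda\le4$. A second application gives $\Psi(0)\ge-(2+64\kappa^3)/n$.

At $q=0$ the sets are always disjoint. Consequently,

$$\Delta\le-\Phi(0)\le(3+64\kappa^3)/n\le67\kappa^3/n.\qquad\square$$

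Put $C_t=c_t-c_2$ for $3\le t\le d$. Since $C_3=\omega_2>0$ and $C_{t+1}\ge\omega_t$, the two lemmas have the following consequence.

**Corollary 6.1** *If $32\kappa^3\le n$, then $C_{t+1}/C_t\ge n/(67\kappa^3)$ for $3\le t<d$, and $C_d/C_3\le1/\varepsilon$.*

### 6.3 A Lower Bound on Network Size

We next show that each block of consecutive levels either uses exponentially many digits of precision or contributes about $n$ to the rank.

**Lemma 6.4** *If $67\kappa^3\le\sqrt n$, then for every integer $L\ge1$,*

$$(1+5n^{-1/2})R\ \ge\ n\Big(\Big\lfloor\frac{d-5}{L+1}\Big\rfloor-2^{2-L}\log_n\frac1\varepsilon\Big).\tag{5}$$

**Proof:** We may assume that the right side is positive. Put $e_t=\log_n(C_{t+1}/C_t)$ for $3\le t<d$. By Corollary 6.1, $e_t\ge1/2$ and $\sum_te_t\le\log_n(1/\varepsilon)$.

From $5,\dots,d-1$, take $\lfloor(d-5)/(L+1)\rfloor$ successive blocks of $L+1$ indices. The first $L$ indices of a block form its *body*, and the last is its *spacer*. Call an index $t$ in a body *good* if $e_t$ is at most the sum of the $e_{t'}$ over the later indices $t'$ of that body.

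In a body with no good index, the tail sums more than double at each step backward. Its total is therefore at least $2^{L-2}$. Hence at most $2^{2-L}\log_n(1/\varepsilon)$ blocks have no good index. Choose one good index from each of the other blocks, and call the resulting set $Z$. It suffices to prove that $(1+5n^{-1/2})R\ge n|Z|$.

Suppose that $t<t'$ belong to $Z$ and that their block numbers differ by $b$. The indices strictly between them include the rest of the body of $t$ and $b$ spacers. Thus

$$\frac{C_{t+1}^2}{C_tC_{t'}}=n^{\,e_t-(e_{t+1}+\dots+e_{t'-1})}\le n^{-b/2}.\tag{6}$$

Let $v(j,t)$ be the vector with $t$ in position $j$ and 2 elsewhere. Index a matrix $B$ by $\{1,\dots,n\}\times Z$, with

$$B_{(j,t),(j',t')}=\frac{F(v(j,t),v(j',t'))-c_2}{\sqrt{C_tC_{t'}}}.$$

By (4), $B$ has rank at most $R$ and diagonal entries at least 1. Consider the other entries of row $(j,t)$.

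If $j'=j$, the numerator lies in $[0,C_{\min(t,t')+1}]$. By (6), the squares of these entries sum to at most $2\sum_{b\ge1}n^{-b/2}\le4n^{-1/2}$.

If $j'\ne j$, then $v(j,t)\circ v(j',t')=2$, so the numerator lies in $[0,C_3]$. Since $C_{t'}\ge n^{(t'-3)/2}C_3$ and $t\ge5$, the squares of these entries sum to at most

$$n\,\frac{C_3}{C_t}\sum_{t'\in Z}\frac{C_3}{C_{t'}}\le\frac2n\le n^{-1/2}.$$

Divide each row by its diagonal entry and apply Lemma 6.1. □

### 6.4 Network Stability

Let $N(n,d,\varepsilon)$ be the least number of neurons that suffices for an $\varepsilon$-stable encoding of every FFA with $n$ states and $d$ levels, over any finite alphabet. It is infinite if no number suffices.

**Theorem 6.1** *Write $\varepsilon=(10n)^{-pd}$.*

*(1) Every FFA with $n$ states, $d$ levels and indegree at most $r$ has an $\varepsilon$-stable encoding with exactly $n$ neurons whenever $\varepsilon\le(10r)^{1-2^d}$. The network has no biases and one nonzero weight per transition.*

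*(2) For all $n,d$ and all $p\ge1$,*

$$N(n,d,\varepsilon)\le n+n\Big\lceil\frac{d}{\lfloor\log_2(1+p)\rfloor}\Big\rceil.$$

*(3) For all sufficiently large $n$, all $d\le2^{n^{1/7}}$ and all $p\ge1$,*

$$N(n,d,\varepsilon)=\Theta\Big(n+\frac{nd}{\log_2(1+p)}\Big),$$

*with absolute constants. If, within this range, $n$, $p$ and $d/\log p$ tend to infinity, then*

$$N(n,d,\varepsilon)=(1+o(1))\,\frac{nd}{\log_2p}.$$

*(4) If $d\ge4$, $0<\delta<1$ and $\varepsilon\ge n^{-(1-\delta)(d-3)}$, then*

$$N(n,d,\varepsilon)+1\ge\frac1{2n}\exp\big((n^\delta/67)^{1/3}-1\big).$$

**Proof:** Part (1) is Lemma 3.2 with $D=d$.

For (2), use Lemma 5.1 with $r=n$ and $D=\lfloor\log_2(1+p)\rfloor$. Since $G\le d$, we have $(2^D-1)G\le pd$, and hence $\varepsilon\le\beta^G$.

The upper bounds in (3) follow from (2). For the lower bounds, $N\ge n$ holds by definition and settles $d<4$. Otherwise take a smallest encoding of $U(n,d)$. By (2) it has at most $n(d+1)$ neurons. Thus $\kappa=O(n^{1/7})$, and Lemma 6.4 applies for large $n$. Put

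$$\ell=\log_2(1+p),\qquad L=\lceil\ell+2\log_2(\ell+1)\rceil+8.$$

Then $L+1\le7(\ell+1)$. For $n\ge10$ we have $\log_n(1/\varepsilon)\le2pd$, so

$$2^{2-L}\log_n\frac1\varepsilon\le\frac{d}{32(\ell+1)^2}\le\frac1{4(\ell+1)}\cdot\frac d{L+1}.$$

Inequality (5) now gives

$$(1+5n^{-1/2})(N+1)\ge\Big(1-\frac1{4(\ell+1)}\Big)\frac{nd}{L+1}-2n.$$

Together with $N\ge n$, this proves the first lower bound. The second follows because $L+1=(1+o(1))\log_2p$ as $p\to\infty$.

For (4), take any encoding of $U(n,d)$. If $32\kappa^3\le n$, Corollary 6.1 gives

$$\big(n/(67\kappa^3)\big)^{d-3}\le1/\varepsilon\le n^{(1-\delta)(d-3)},$$

so $67\kappa^3\ge n^\delta$. This inequality also holds if $32\kappa^3>n$. The claim follows from $\kappa\le\ln(2nR)+1$. □

Part (4) shows that the boundary $p=1$ is asymptotically sharp. For each fixed $p<1$ and each sufficiently large fixed $d$, no polynomial in $n$ bounds the network size.

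## 7 Networks with the Logistic Discriminant

A staircase neuron restores all levels at every step. We now use only the logistic function $\sigma(y)=1/(1+e^{-y})$. The idea is to let signals decay and to restore one level per step, in a cycle controlled by a small clock. Auxiliary notation in this section is local to it.

### 7.1 Restoring One Level at a Time

Put

$$\lambda=\frac1{8n},\qquad K=2d+7,\qquad w_t=\lambda^{K^{d-t}},\qquad v_t=w_t/2\qquad(0\le t\le d).$$

Since $v_t\ge w_t^2$ and $w_{t-1}=w_t^K$,

$$v_t^{d+3}\ge8w_{t-1}\qquad(1\le t\le d).\tag{7}$$

For the current symbol $a_k$, let $A_{ij}=w_{\theta_{ijk}}$ if $\theta_{ijk}>0$, and $A_{ij}=0$ otherwise. Consider registers $y,c,u\in\mathbb R^n$ and $\gamma,f,\tau\in\mathbb R$, updated by

$$\begin{aligned}
\gamma'&=\gamma/K+(K^d-1/K)f, & f'&=[\,2-\gamma'>0\,], & \tau'&=\lambda^{\gamma'},\\
y'&=A(y+u), & c_i'&=[\,y_i'-\tau>0\,], & u'&=\lambda^\gamma Ac.
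\end{aligned}\tag{8}$$

A bracket is 1 if its condition holds and 0 otherwise. On the right sides, $\gamma'$ and $y_i'$ abbreviate their defining expressions in the old registers. Initially,

$$y_i=w_{x_i}/8,\qquad c=u=0,\qquad\gamma=K^d,\qquad f=0,\qquad\tau=w_0.$$

In a *$\delta$-approximate run*, each initial value and each update has error at most $\delta$ in every coordinate. The one exception is that nothing is assumed about a bracket $[s>0]$ when $|s|<\delta$.

**Lemma 7.1** *There is a $\delta>0$ such that, in every $\delta$-approximate run, the registers remain in a fixed bounded set, and $y_i>w_{t-1}$ holds exactly when $x_i\ge t$, for $1\le t\le d$.*

**Proof:** Let the *phase* $\varphi\in\{0,\dots,d\}$ be the time modulo $d+1$. Put $\delta_1=2(K^d+1)\delta$, and assume $\delta_1\le1/2$. By induction,

$$|\gamma-K^{d-\varphi}|\le\delta_1,\qquad|f-[\varphi=d]|\le\delta.$$

Indeed, the next error in $\gamma$ is at most $\delta_1/K+K^d\delta+\delta\le\delta_1$. The ideal next value of $\gamma$ is either 1 or at least $K$. The argument of the bracket for $f'$ therefore has the correct sign and absolute value at least $1/2$.

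It follows that $\tau$ and $\lambda^\gamma$ approach $w_\varphi$ as $\delta\to0$, uniformly in time. Choose $\delta\le w_0/8$ small enough that:

- $\tau\in[w_\varphi/2,\,2w_\varphi]$ at all times;
- whenever $c$ is within $\delta$ of a 0-1 vector $\hat c$, the new $u$ is within $w_0/8$ of $w_\varphi A\hat c$, coordinatewise.

For $t\ge1$, let $\alpha_t$ be a counter that starts at 0, is reset to 0 by each step taken from phase $t$, and otherwise increases by 1. Then $\alpha_t\le d$. We prove three invariants.

(a) The vector $c$ is within $\delta$ of $\hat c$, where $\hat c_i=[\,x_i\ge\varphi\ge1\,]$.

(b) $|y_i|,|u_i|\le w_{x_i}/4$.

(c) If $x_i\ge t\ge1$, then $y_i+u_i\ge v_t^{2+\alpha_t}$ and $y_i\ge v_t^{d+3}$.

They hold initially. For (c), both quantities are at least $w_t/8-w_0/4\ge w_t/16\ge v_t^2$. Assume that they hold before a step. Then

$$-w_0/2\le y_j+u_j\le w_{x_j},\qquad0\le w_\varphi\hat c_j\le w_{x_j}.$$

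Also $A_{ij}w_{x_j}\le\lambda w_{\min(\theta_{ijk},x_j)}\le\lambda w_{x_i'}$. Summing over $j$ and adding the error gives $|y_i'|,|u_i'|\le w_{x_i'}/8+w_0/8$. This proves (b).

Suppose that $x_i'\ge t\ge1$. Choose $j$ with $A_{ij}\ge w_t$ and $x_j\ge t$. The other terms of $(A(y+u))_i$ sum to at least $-w_0/16$, and $u_i'\ge-w_0/8$. By (7), both $y_i'$ and $y_i'+u_i'$ are therefore at least

$$2v_t^{3+\alpha_t}-w_0\ge v_t^{3+\alpha_t}\ge v_t^{d+3}.$$

This proves (c) if $\varphi\ne t$. If $\varphi=t$, then $\hat c_j=1$, so $u_i'\ge w_t^2-w_0/8\ge v_t^2$. Hence (c) also holds with the counter reset.

The bounds just obtained for $y_i'$ hold as well for its error-free value $(A(y+u))_i$. By (7), that value is at least $8w_\varphi$ if $x_i'\ge\varphi+1$. Otherwise it is at most $w_\varphi/4$, which is always the case when $\varphi=d$. Its comparison with $\tau$ thus has the required outcome, with margin at least $w_0/4$. This proves (a).

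The invariants and the clock estimates give boundedness. The last claim follows from (b), (c) and (7). □

### 7.2 Realization by Logistic Neurons

**Theorem 7.1** *Every FFA with $n$ states has, for some $\varepsilon>0$, an $\varepsilon$-stable encoding with $3n+5$ neurons, all using the discriminant $\sigma$.*

**Proof:** As $\eta\to0^+$, the following limits hold uniformly for bounded $s$ and $s'$:

$$\frac4\eta\Big(\sigma(\eta s)-\frac12\Big)\to s,\qquad\frac{\sigma(s+\ln\eta)}{\eta}\to e^s,$$

$$\frac{\sigma(s+\eta s'+\ln\eta)-\sigma(s+\ln\eta)}{\eta^2}\to s'e^s.$$

The last two follow from $\sigma(s+\ln\eta)/\eta=e^s/(1+\eta e^s)$ and the mean value theorem. Moreover, $\sigma(s/\eta)\to[s>0]$ uniformly for $|s|\ge\delta$.

Represent $y_i$ and $\gamma$ by the first formula, $\tau$ by the second, $u_i$ by the third, and $c_i$ and $f$ by $\sigma(s/\eta)$. For $u_i$ we take $s=\gamma\ln\lambda$ and $s'=(Ac)_i$, so one neuron supplies the subtracted term for all $i$. This uses $3n+4$ neurons.

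Each register is a fixed affine function of neuron outputs. By (8), each net input is an affine function of the old registers, with coefficients depending on the symbol. One further neuron, with constant output $\sigma(0)=1/2$, supplies the symbol-dependent constant terms. The network now has the form (1). For small $\eta$, the initial registers are represented by outputs in $[0,1]$.

Take $\delta$ and the bounded set from Lemma 7.1. Choose $\eta$ so that each of the approximations has error at most $\delta/2$ when the old registers lie in that set. The weights are then fixed and finite, and $\sigma$ is Lipschitz. For small enough $\varepsilon>0$, perturbing the outputs, including that of the constant neuron, adds at most $\delta/2$ to each register error. By induction on time, every $\varepsilon$-run yields a $\delta$-approximate run of (8).

The state neurons are those representing the $y_i$. Their outputs are $1/2+\eta y_i/4$, so the thresholds $\tau_{i,t}=1/2+\eta w_{t-1}/4$ satisfy Definition 3.1. □

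## 8 Conclusions

Every FFA can be represented stably, with its full max-min dynamics, by one monotone neuron per state, or by three logistic neurons per state and five more. No removal of ambiguities is needed, and small memberships cause no difficulty.

These compact networks tolerate very little noise, and Theorem 6.1 shows that this is unavoidable. In the range of part (3), encoding all FFAs with $O(n)$ neurons requires $\log_n(1/\varepsilon)\ge2^{\Omega(d)}$ as $d$ grows. At intermediate precision, slicing the levels is asymptotically optimal.

The lower bounds concern the worst case over alphabets, and the automaton used to prove them has exponentially many symbols. They also use the requirement that each membership be carried by one neuron. The representation by cuts, which spreads a membership over $d$ neurons, tolerates noise of order $1/r$. We leave open the optimal tradeoffs for fixed alphabets, for such distributed representations, and for networks restricted to the logistic function.
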